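\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\mm}{\mathsf m}
\newcommand{\Lip}{\mathrm{Lip}_0}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\title{\large\bf Attainable mean-fields in stochastic linear quadratic control\\
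with random coefficients and jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
For a linear mean-field equation in $\RR^n$ with bounded predictable coefficients and jumps, we ask which pairs of curves have the form $(\EE X,\EE u)$. These are the feasible constraints of the extended Lagrange multiplier method, and they are governed by one linear space $\cV$ of curves. Suppose that the control coefficient $B$ of the drift is deterministic, and that either $n\ge4$, or $n\ge2$ and the jump measure is infinite. Then the spaces $\cV$ that occur are exactly the separable Hilbert spaces of Lipschitz curves in which the curves vanishing near time zero are dense. For random $B$, the space $\cV$ contains all Lipschitz curves from the origin if and only if the covariance of $B$ has an integrable inverse. In every dimension, the Sobolev space of order $s$ occurs if and only if $s=1$ or $s>3/2$. We also compute $\cV$ for a class of L\'evy-driven coefficients under a rank condition, and we determine when the multipliers exist for all attainable pairs and when they are unique.

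\section{Introduction}

Fix $T>0$ and a filtered probability space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ with the usual conditions. It carries a real $\mathbb F$-Brownian motion $W$ and an $\mathbb F$-Poisson random measure $N$, whose intensity $\nu$ is a $\sigma$-finite measure on a space $U_0$. The case $\nu=0$ is allowed. With $\widetilde N$ the compensated measure, consider the equation
\begin{equation}\label{state}
\left\{\begin{aligned}
dX={}&(AX+A_1\EE X+Bu+B_1\EE u)\,dt+(CX+C_1\EE X+Du+D_1\EE u)\,dW\\
&+\int_{U_0}\big(\alpha X(t-)+\alpha_1\EE X+\beta u+\beta_1\EE u\big)\widetilde N(dt,dz),\\
X(0)={}&x\in\RR^n,
\end{aligned}\right.
\end{equation}
all of whose coefficients may be random. The control $u$ ranges over the Hilbert space $\cU$ of $\RR^m$-valued predictable processes with $\|u\|^2=\EE\int_0^T|u|^2dt<\infty$. We write $X^{x,u}$ for the solution. The mean-field stochastic linear quadratic (MF-SLQ) problem is to minimize
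\begin{equation}\label{cost}
\begin{aligned}
J(u)=\EE\Big\{\langle GX(T),X(T)\rangle+\int_0^T\big(&\langle QX,X\rangle+\langle Q_1\EE X,\EE X\rangle\\
&+\langle Ru,u\rangle+\langle R_1\EE u,\EE u\rangle\big)dt\Big\}.
\end{aligned}
\end{equation}

Tang and Xiong \cite{TX} treat this problem in two stages. They first minimize under the constraints $\EE X=a$ and $\EE u=b$, which they enforce by extended Lagrange multipliers (ELMs). They then minimize over the deterministic curves $a$ and $b$. Call $(a,b)$ \emph{attainable} if some control satisfies both constraints. This article is about the following question.

\medskip
\noindent\textbf{Problem (AM):} Which pairs $(a,b)$ are attainable, and which sets of attainable pairs can occur as the coefficients vary?
\medskip

Let $\cU_0=\{u\in\cU:\EE u(t)=0\text{ a.e.}\}$. By linearity, $(a,b)$ is attainable if and only if
\begin{equation}\label{V}
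a-\EE X^{x,b}\ \in\ \cV:=\{\EE X^{0,u}:u\in\cU_0\}.
\end{equation}
So the question concerns the single space $\cV$. It consists of the displacements of the mean state that can be produced without moving the mean control.

With deterministic coefficients, the setting of Yong \cite{Y}, the means satisfy an ordinary differential equation and $\cV=\{0\}$. With random coefficients the controller can correlate $u$ and $X$ with $B$ and $A$, and $\cV$ may be large. Xiong and Xu \cite{XX}, who introduced the ELM method, minimize over the set of attainable $a$ but do not describe it. In \cite{TX} the pair $(a,b)$ runs over all square integrable functions. For a constraint on the single vector $\EE X(T)$, a feasibility criterion is given by Shao, Xu and Zhang \cite[Lemma 1]{SXZ}. The operator Riccati theory of Wei and Yong \cite{WY} does not use constraints on the means.

Prescribing a whole output path is a classical problem for deterministic systems; see Brockett and Mesarovi\'c \cite{BM}, Silverman \cite{S}, and Zamorano and Zuazua \cite{ZZ}. For a time-invariant system with a nontrivial scalar output, the outputs form a Sobolev space whose order is an integer, the relative degree. In averaged control (Zuazua \cite{Z}, L\"u and Zuazua \cite{LZ}) one steers the mean of a system with a random parameter. Tracking in that setting is the topic of the preprint \cite{Da}, which we have not been able to consult. In averaged control the input does not depend on the randomness, so $\cV$ has no counterpart there.

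Our main contribution is a description of all the spaces $\cV$ that occur with deterministic $B$. It is complete when $n\ge4$, and when $n\ge2$ and $\nu(U_0)=\infty$. The systems are built by the Hahn--Banach theorem from an $L^1$ inequality for stochastic integrals. The model for this step is Paley's inequality for lacunary Fourier coefficients \cite{P} and its dual form. The inequality is derived from the strict subharmonicity of the norm, an idea from the theory of complex convexity and Hardy martingales \cite{DGT,G}. Our second contribution is a gap: in every dimension, the Sobolev orders that occur are $1$ and the real numbers greater than $3/2$. Thirdly, we compute $\cV$ from the coefficients in two regimes. In one, the fluctuation of $B$ dominates that of $A$. In the other, $A$ is a periodic function of the driving L\'evy process, and a simple example has order $7/4$. Finally, we show that $\cV$ decides the existence and uniqueness of the ELMs.

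Section 2 collects the assumptions and tools, and Section 3 states the results. Section 4 treats a random $B$. Section 5 constructs systems with a prescribed $\cV$. Section 6 deals with L\'evy-driven coefficients, and Section 7 with the multipliers and the optimal cost. The letters $K$ and $c$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Kg$.

\section{Preliminaries}

The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] $A,A_1,B,B_1,C,C_1,D,D_1$ are bounded and predictable.
\item[(A2)] $\alpha,\alpha_1,\beta,\beta_1$ are bounded and predictable, and $\int_{U_0}(|\alpha|^2+|\alpha_1|^2+|\beta|^2+|\beta_1|^2)\,d\nu\le K$.
\item[(A3)] $Q,Q_1,R,R_1$ are predictable and $G$ is $\mathcal F_T$-measurable. All five are bounded and positive semidefinite, and $R\ge\delta I$ for some $\delta>0$.
\end{itemize}
A \emph{system} is a choice of coefficients satisfying (A1) and (A2). Unlike \cite{TX}, we do not ask the coefficients to have c\`adl\`ag paths. Equation \eqref{state} has a unique solution, and Gronwall's inequality gives
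\begin{equation}\label{est}
\EE|X^{x,u}(t)|^2\le K\Big(|x|^2+\EE\int_0^t|u|^2dr\Big).
\end{equation}

We use the following spaces of deterministic functions on $[0,T]$.
\begin{itemize}
\item $L^p$ has norm $\|\cdot\|_p$. The dimension of the values is clear from the context.
\item $H_0^s=I^sL^2$ for $s>0$, with norm $\|I^sf\|_{H^s_0}=\|f\|_2$. Here $I^sf(t)=\Gamma(s)^{-1}\int_0^t(t-r)^{s-1}f(r)\,dr$. This is the Sobolev space of order $s$ with zero initial data and no condition at $T$. The operator $I^s$ is injective and compact on $L^2$.
\item $W_0^{1,p}=I^1L^p$ and $\Lip=W_0^{1,\infty}$.
\item $\cV$ is a Hilbert space with norm $\|a\|_\cV=\min\{\|u\|:u\in\cU_0,\ \EE X^{0,u}=a\}$.
\end{itemize}
For $p\ge2$ all these spaces embed continuously in $L^2$. By the closed graph theorem, every inclusion between two of them is continuous.

Put $\widetilde A=A-\EE A$, $\widetilde B=B-\EE B$, and
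\[
\Sigma_A=\EE[\widetilde A\widetilde A^\top],\qquad \Sigma_B=\EE[\widetilde B\widetilde B^\top],\qquad
\mathbf A=\EE[A+A_1],\qquad \mathbf B=\EE[B+B_1].
\]
Both covariances are $n\times n$ matrices depending on $t$. Taking expectations in \eqref{state}, the curves $a=\EE X$ and $b=\EE u$ satisfy
\begin{equation}\label{defect}
\dot a=\mathbf Aa+\mathbf Bb+\EE[\widetilde AX]+\EE[\widetilde Bu].
\end{equation}

\begin{lemma}\label{K}
For $u\in\cU_0$ and $a=\EE X^{0,u}$ we have $\dot a=\EE[\widetilde Bu]+\cK u$, where $\cK$ is bounded from $\cU_0$ to $L^\infty$ and compact from $\cU_0$ to $L^2$. In particular $\cV\subset H_0^1$.
\end{lemma}
\begin{proof}
Set $\cK u=\mathbf Aa+\EE[\widetilde AX^{0,u}]$. By \eqref{est}, $|\cK u(t)|\le K\|u\|$ for every $t$. If $u_j\to0$ weakly, then $\cK u_j\to0$ pointwise and boundedly, hence in $L^2$.
\end{proof}

Let $\omega_j=(j-\frac12)\pi/T$ for $j\ge1$. The functions $\sin(\omega_jt)$ form an orthogonal basis of $L^2$, as do the functions $\cos(\omega_jt)$. For $w\in L^2$ we write $w^{(j)}=\int_0^Tw(t)\sin(\omega_jt)\,dt$. We need two published results.

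\begin{theorem}[Douglas \cite{Do}]\label{Douglas}
Let $\cT_1,\cT_2$ be bounded Hilbert space operators with values in the same space. Then $\Ran\cT_1=\Ran\cT_2$ if and only if $\|\cT_1^*y\|\asymp\|\cT_2^*y\|$ uniformly in $y$.
\end{theorem}

\begin{theorem}[Kato \cite{Ka}]
Let $\cT_1,\cT_2$ be maximal accretive operators on a Hilbert space, with the same domain and with $\|\cT_1h\|\asymp\|\cT_2h\|$. Then $\cT_1^\rho$ and $\cT_2^\rho$ have the same domain for $0<\rho\le1$.
\end{theorem}

Apply Kato's theorem to $d/dt$ on $H_0^1$, whose negative powers are the $I^\rho$, and to the operator that multiplies $w^{(j)}$ by $\omega_j$. This gives
\begin{equation}\label{sine}
H_0^\rho=\Big\{w\in L^2:\sum_j\omega_j^{2\rho}|w^{(j)}|^2<\infty\Big\},\qquad 0<\rho\le1.
\end{equation}

\section{Main results}

We begin with the case where the fluctuation of $B$ dominates that of $A$. The means then obey a deterministic control system with one additional free input.

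\begin{theorem}\label{T1}
\begin{itemize}
\item[(i)] Suppose that $\Sigma_A(t)\le k(t)\Sigma_B(t)$ a.e.\ for some $k\in L^1$, $k\ge0$. Let $b\in L^2$. Then $(a,b)$ is attainable if and only if, for some $f\in L^2$,
\begin{equation}\label{free}
\dot a=\mathbf Aa+\mathbf Bb+\Sigma_B^{1/2}f,\qquad a(0)=x.
\end{equation}
\item[(ii)] Let $2\le p\le\infty$. For an arbitrary system, $W_0^{1,p}\subset\cV$ if and only if $\Sigma_B$ is invertible a.e.\ and $|\Sigma_B^{-1}|\in L^{p/(p-2)}$. The exponent is $\infty$ for $p=2$ and $1$ for $p=\infty$.
\end{itemize}
\end{theorem}

The condition in (ii) can hold with $m=1$ and any $n$.

When $B$ is deterministic, a control in $\cU_0$ acts on the mean only through the correlation of $X$ with $A$. Call $\cH\subset\Lip$ a \emph{Lipschitz--Hilbert space} if it is a separable Hilbert space for some norm such that
\begin{itemize}
\item[(H1)] $\|\dot h\|_\infty\le K\|h\|_\cH$ for all $h\in\cH$;
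\item[(H2)] the elements that vanish in a neighbourhood of $t=0$ are dense in $\cH$.
\end{itemize}
The next theorem is our main result.

\begin{theorem}\label{T2}
\begin{itemize}
\item[(i)] If $B$ is deterministic, then $\cV$ is a Lipschitz--Hilbert space.
\item[(ii)] Suppose that $n\ge4$, or that $n\ge2$ and $\nu(U_0)=\infty$. Then every Lipschitz--Hilbert space of $\RR^n$-valued curves equals $\cV$ for some system with $m=1$ and $B=0$.
\item[(iii)] For every $n$ and $\nu$, every such space is contained in $\cV$ for some system with $m=1$ and $B=0$.
\end{itemize}
\end{theorem}

\begin{remark}
We do not know whether (ii) holds for $n=1$, or for $n\in\{2,3\}$ with $\nu$ finite.
\end{remark}

For Sobolev spaces no restriction on $n$ or $\nu$ is needed.

\begin{theorem}\label{T3}
Fix $n\ge1$, $\nu$ and $s>0$. There is a system with $\cV=H_0^s$ if and only if $s=1$ or $s>3/2$. Moreover, if $s>1$, no system satisfies $H_0^{3/2}\subset\cV\subset H_0^s$.
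\end{theorem}

Fractional orders also arise for explicit coefficients. Consider the following setting.
\begin{itemize}
\item[(A4)] $U_0=\RR\setminus\{0\}$, $\int z^2\nu(dz)<\infty$, and $L(t)=\sigma W(t)+\int_0^t\!\int z\,\widetilde N(dr,dz)$. Either $\sigma\ne0$ or $\nu$ is symmetric. Let $\eta=\eta_0+L$, where $\eta_0$ is $\mathcal F_0$-measurable and uniform on $[0,2\pi)$. The coefficients $A,A_1,C,C_1$ are Borel functions of $\eta(t-)$, and $\alpha,\alpha_1$ are Borel functions of $(\eta(t-),z)$, all $2\pi$-periodic in $\eta$. The coefficients $B,D,\beta(z)$ are deterministic and do not depend on $t$.
\end{itemize}
Let $A(t)=\sum_{k\in\mathbb Z}F_ke^{ik\eta(t-)}$ be the Fourier expansion of $A$. Define
\begin{gather*}
\psi_k=\tfrac12\sigma^2k^2+\int(1-e^{ikz}+ikz)\,\nu(dz),\qquad\theta_k=\re\psi_k,\\
\Xi_k=B+i\sigma kD+\int(e^{ikz}-1)\beta(z)\,\nu(dz),\qquad
S(\omega)=\sum_{k\ne0}\frac{F_k\Xi_k\Xi_k^*F_k^*}{\omega^2+\theta_k^2}\quad(\omega>0).
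\end{gather*}
The matrix $S(\omega)$ is real and positive semidefinite. Its range does not depend on $\omega$ and lies in the range $V$ of $\Sigma_A=\sum_{k\ne0}F_kF_k^*$.

\begin{theorem}\label{T4}
Assume (A4) and $\rank S(1)=\rank\Sigma_A$. Then $a\in\cV$ if and only if $a\in H_0^1$, the function $w=\dot a-\mathbf Aa$ takes values in $V$, and
\begin{equation}\label{spec}
\sum_{j\ge1}\big\langle S(\omega_j)^{-1}w^{(j)},w^{(j)}\big\rangle<\infty,
\end{equation}
where the inverse is taken on $V$.
\end{theorem}

The rank condition holds for every $A$ if $\rank\Xi_k=n$ for all $k\ne0$. Note that $C,C_1,\alpha,\alpha_1$ do not enter the answer.

\begin{corollary}\label{C1}
Let $n=m=1$ and $dX=\sgn(\sin\eta(t-))X\,dt+u\,dL$. If $L=W$, then $\cV=H_0^{7/4}$. If $\sigma=0$ and $\nu(dz)=|z|^{-1-\vartheta}1_{\{|z|\le1\}}dz$, then $\cV=H_0^{1+3/(2\vartheta)}$ for $3/2<\vartheta<2$, and $\cV=H_0^2$ for $0<\vartheta<3/2$.
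\end{corollary}

We now return to the MF-SLQ problem. As in \cite{TX}, replace $\EE X$ and $\EE u$ by given $a,b\in L^2$ in \eqref{state} and \eqref{cost}. This gives the \emph{frozen} equation and a cost $J_{a,b}(u)$. For $\lambda,\gamma\in L^2$, minimize
\begin{equation}\label{lagr}
J_{a,b}(u)+2\langle\lambda,\EE X-a\rangle_{L^2}+2\langle\gamma,\EE u-b\rangle_{L^2}
\end{equation}
over $\cU$. The pair $(\lambda,\gamma)$ is an \emph{ELM for} $(a,b)$ if the minimizer satisfies $(\EE X,\EE u)=(a,b)$. The means of the minimizer are an affine function of $(\lambda,\gamma)$. Its linear part is an operator $\cL$ on $L^2(0,T;\RR^{n+m})$.

\begin{theorem}\label{T5}
\begin{itemize}
\item[(i)] The means $(\EE X^*,\EE u^*)$ of the optimal pair of the MF-SLQ problem have an ELM.
\item[(ii)] The operator $\cL$ is never onto. It is injective, equivalently ELMs are unique when they exist, if and only if $\cV$ is dense in $L^2$.
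\item[(iii)] If $\dim\cV<\infty$, every attainable pair has an ELM. If $\dim\cV=\infty$, then for all $x$ and $b$ the set of $v\in\cV$ for which $(\EE X^{x,b}+v,b)$ has an ELM is meagre in $\cV$.
\end{itemize}
\end{theorem}

\begin{remark}
Thus no system has a unique ELM for every attainable pair. Lemma 3.1 of \cite{TX} has to be restricted to attainable pairs, and the invertibility of $\cL$ mentioned in \cite[Remark 3.1]{TX} can only mean injectivity. By (i), multipliers do exist at the pair where the method finally uses them.
\end{remark}

The Sobolev order can be read off from the optimal cost.

\begin{corollary}\label{C2}
Suppose that $\cV=H_0^s$ and $x\ne0$. Take $Q_1=\kappa I$ and $R_1=\kappa I$, with the other data fixed. Then $\inf_uJ(u)\asymp\kappa^{1-1/(2s)}$ as $\kappa\to\infty$.
\end{corollary}

For the Brownian example of Corollary \ref{C1}, the optimal cost grows like $\kappa^{5/7}$.

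\section{A random control coefficient in the drift}

\begin{proof}[The proof of Theorem \ref{T1}]
(i) Let $\Sigma_B^{-1/2}$ be the pseudo-inverse of $\Sigma_B^{1/2}$. Put $A^\circ=\Sigma_B^{-1/2}\widetilde A$ and $B^\circ=\Sigma_B^{-1/2}\widetilde B$. The columns of $\widetilde A$ and $\widetilde B$ lie in $\Ran\Sigma_B$ almost surely, so $\widetilde A=\Sigma_B^{1/2}A^\circ$ and $\widetilde B=\Sigma_B^{1/2}B^\circ$. Also $\EE[A^\circ A^{\circ\top}]\le kI$ and $\EE[B^\circ B^{\circ\top}]\le I$. Hence
\[
|\EE[A^\circ X]|^2\le k\,\EE|X|^2,\qquad|\EE[B^\circ u]|^2\le\EE|u|^2.
\]
By \eqref{defect} and \eqref{est}, an attainable pair satisfies \eqref{free} with $f=\EE[A^\circ X]+\EE[B^\circ u]\in L^2$.

Conversely, let $f\in L^2$. For $g\in L^2$ the control $u_g=b+B^{\circ\top}g$ has mean $b$, and $\EE[\widetilde Bu_g]=\Sigma_B^{1/2}g$. Put $\Lambda(g)=\EE[A^\circ X^{x,u_g}]$. By \eqref{est},
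\[
|\Lambda(g)(t)-\Lambda(g')(t)|^2\le Kk(t)\int_0^t|g-g'|^2dr.
\]
So the $j$-th iterate of $g\mapsto f-\Lambda(g)$ has squared Lipschitz constant at most $(K\|k\|_1)^j/j!$ on $L^2$, and this map has a fixed point $g$. By \eqref{defect}, $\EE X^{x,u_g}$ is the solution of \eqref{free}.

(ii) Suppose that $|\Sigma_B^{-1}|\in L^{p/(p-2)}$. Then (i) applies with $k=K|\Sigma_B^{-1}|$. For $a\in W_0^{1,p}$, H\"older's inequality gives $\Sigma_B^{-1/2}(\dot a-\mathbf Aa)\in L^2$. Hence $a\in\cV$.

Suppose now that $W_0^{1,p}\subset\cV$. Let $g,y\in L^\infty$, let $\varrho_j$ be the Rademacher functions on $[0,T]$, and put $a_j=I^1(\varrho_jg)$. Then $a_j\to0$ in $L^2$. The control $u_j\in\cU_0$ of least norm that produces $a_j$ satisfies $\|u_j\|\le K\|g\|_p$. It is orthogonal to the kernel of $u\mapsto\EE X^{0,u}$ in $\cU_0$, while every weak limit point of $(u_j)$ lies in that kernel. Thus $u_j\to0$ weakly. Lemma \ref{K} gives $\varrho_jg-\EE[\widetilde Bu_j]\to0$ in $L^2$. Pairing with $\varrho_jy$, we get
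\[
\int_0^T\langle g,y\rangle\,dt\le K\|g\|_p\,\|\Sigma_B^{1/2}y\|_2.
\]
Let $\ell(t)$ be the least eigenvalue of $\Sigma_B(t)$, with a measurable unit eigenvector $e(t)$. For a bounded scalar function $\phi$ and $\varepsilon>0$, take $g=\phi e$ and $y=\phi e/(\ell+\varepsilon)$. This yields
\[
\int_0^T\frac{\phi^2}{\ell+\varepsilon}\,dt\le K\|\phi^2\|_{p/2}.
\]
By duality, $(\ell+\varepsilon)^{-1}$ is bounded in $L^{p/(p-2)}$ uniformly in $\varepsilon$. Let $\varepsilon\to0$.
\end{proof}

\section{Systems with a prescribed space of means}

In the constructions of this section $m=1$. Given $\RR^n$-valued coefficients $D_0,\beta_0$ as in (A1) and (A2), we write
\[
M^u(t)=\int_0^tD_0u\,dW+\int_0^t\!\int_{U_0}\beta_0u\,\widetilde N(dr,dz).
\]

\subsection{An extension lemma}

\begin{lemma}\label{ext}
Let $\cU'$ be a linear subspace of $\cU_0$. Let $\cT:\cU'\to\Lip$ be linear, and suppose that for every $u\in\cU'$
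\begin{equation}\label{dom}
|(\cT u)'(t)|\le K\,\EE|M^u(t)|\quad\text{for a.e. }t.
\end{equation}
Then there are $\varepsilon>0$ and a system, with all coefficients other than $A,D,\beta$ equal to zero, such that $\EE X^{0,u}=\varepsilon\cT u$ for all $u\in\cU'$.
\end{lemma}
\begin{proof}
Work in the space of $\RR^n$-valued predictable processes with the norm of $L^1(dt\otimes\mathbb P)$. The processes $Z(t)=\sum_i1_{E_i}(t)M^{u_i}(t-)$, with $(E_i)$ a finite Borel partition of $[0,T]$ and $u_i\in\cU'$, form a subspace. Put
\[
\ell(Z)=\sum_i\int_{E_i}(\cT u_i)'(t)\,dt\in\RR^n.
\]
By \eqref{dom}, the right side is at most $K\|Z\|_{L^1}$ in norm. Passing to common refinements, we see that $\ell$ is well defined, linear and bounded. Apply the Hahn--Banach theorem to each component. We obtain a bounded predictable $n\times n$ matrix process $\Psi$ with $\ell(Z)=\EE\int_0^T\Psi Z\,dt$. Since $M^u$ is a martingale,
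\[
\cT u(t)=\EE\int_0^t\Psi(r)M^u(r)\,dr=\EE\Big[\Big(\int_0^t\Psi\,dr\Big)M^u(t)\Big].
\]
Let $\Phi(t)=I+\varepsilon\int_0^t\Psi\,dr$, with $\varepsilon$ so small that $|\Phi-I|\le1/2$. Take $A=\varepsilon\Psi\Phi^{-1}$, $D=\Phi D_0$ and $\beta=\Phi\beta_0$. The product rule gives $X^{0,u}=\Phi M^u$, whose mean is $\varepsilon\cT u$.
\end{proof}

\subsection{An inequality of Paley type}

Fix times $T\ge t_1>t_2>\cdots$ tending to $0$. Cut $(t_{k+1},t_k]$ at its midpoint into a left half $J_k'$ and a right half $J_k$, both open on the left. Write $W(J)$ for the increment of $W$ over $J$. Put
\[
\epsilon_k=\sgn W(J_k'),\qquad\xi_k=\epsilon_k\sgn W(J_k).
\]
The $\xi_k$ are independent symmetric signs. By It\^o's representation theorem, $\sgn W(J_k)=\int\zeta_k\,dW$, where $\zeta_k$ is supported in $J_k$ and depends only on the increments of $W$ there. The controls $u_k^W=\epsilon_k\zeta_k$ have mean zero by independence. They are orthonormal in $\cU_0$, and
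\begin{equation}\label{xi}
\xi_k=\int_{J_k}u_k^W\,dW.
\end{equation}

\begin{lemma}\label{Paley}
Suppose that $n\ge4$, or that $n\ge2$ and $\nu(U_0)=\infty$. Then there are $D_0,\beta_0$ and an orthonormal sequence $(u_k)$ in $\cU_0$ such that
\begin{equation}\label{P}
\sum_{k:\,t_k\le t}\langle u,u_k\rangle^2\le K\big(\EE|M^u(t)|\big)^2
\end{equation}
for all $u\in\cU$ and $t\le T$.
\end{lemma}
\begin{proof}
In any Euclidean space, if $y=|y|e$ with $|e|=1$, then
\begin{equation}\label{conv}
|y+h|-|y|-\langle e,h\rangle\ge\frac{|h|^2-\langle e,h\rangle^2}{2(|y|+|h|)},
\end{equation}
with $0/0=0$. Indeed, the left side is $|y+h|-\langle e,y+h\rangle\ge0$. Its product with $|y+h|+\langle e,y+h\rangle$, which is at most $2(|y|+|h|)$, is the numerator on the right.

Fix $u$ and $t$. Write $M=M^u$ and $\mu=\EE|M(t)|$. Let $d_k$ be the increment over $J_k$ of the nondecreasing function $\EE|M(\cdot)|$. Then $\sum_{t_k\le t}d_k\le\mu$. So it suffices to prove
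\begin{equation}\label{one}
\langle u,u_k\rangle^2\le Kd_k\mu\qquad\text{whenever }t_k\le t.
\end{equation}

\emph{Case $n\ge4$.} Let $\Theta_k$ be a Borel function of $W(J_k')$ that is uniformly distributed on the unit sphere of $\RR^n$. Take $D_0=\sum_k\Theta_k1_{J_k}$, $\beta_0=0$ and $u_k=u_k^W$. Put $Y=M(t_{k+1})$ and $\Delta=\int_{J_k}u\,dW$. Then $M$ is constant on $J_k'$ and $M(t_k)=Y+\Delta\Theta_k$. By \eqref{xi},
\[
|\langle u,u_k\rangle|=|\EE[\xi_k\Delta]|\le\EE|\Delta|.
\]
Write $Y=|Y|e$, with $e$ a fixed unit vector when $Y=0$. Let $\mathcal G$ be the $\sigma$-field of $\mathbb F$ at the left endpoint of $J_k$, and set
\[
q=\EE[|\Delta|\mid\mathcal G],\qquad d=\EE[|M(t_k)|\mid\mathcal G]-|Y|,\qquad\varsigma=1-\langle e,\Theta_k\rangle^2.
\]
We have $\EE d=d_k$ and $\EE[\Delta\mid\mathcal G]=0$. By \eqref{conv} and Jensen's inequality,
\[
d\ge\frac{\varsigma q^2}{2(|Y|+q)}.
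\]
The triangle inequality gives $d\ge q-2|Y|$. Use the second bound when $q\ge4|Y|$ and the first otherwise. In both cases
\[
q\le2d+\big(10\,d\,|Y|/\varsigma\big)^{1/2}.
\]
Since $\Theta_k$ is independent of $Y$ and $n\ge4$,
\[
\EE[\varsigma^{-1}\mid Y]=\frac{\int_0^\pi\sin^{n-4}\phi\,d\phi}{\int_0^\pi\sin^{n-2}\phi\,d\phi}=\frac{n-2}{n-3}\le2.
\]
The Cauchy--Schwarz inequality and $d_k\le\mu$ now give $\EE|\Delta|\le2d_k+(20d_k\mu)^{1/2}\le7(d_k\mu)^{1/2}$. This proves \eqref{one}.

\emph{Case $n\ge2$ and $\nu(U_0)=\infty$.} For each $k$ choose disjoint sets $U_k^1,U_k^2\subset U_0$ with $|J_k|^{-1}\le\nu(U_k^i)<\infty$. Let $e_1,e_2$ be the first two coordinate vectors. Take $D_0=0$,
\[
\beta_0(r,z)=\sum_k1_{J_k}(r)\sum_{i=1}^2\nu(U_k^i)^{-1/2}1_{U_k^i}(z)\,e_i,\qquad u_k=|J_k|^{-1/2}\epsilon_k1_{J_k}.
\]
Then $\int|\beta_0|^2d\nu\le2$, and $|\beta_0|\le|J_k|^{1/2}$ on $J_k$. Also $|\langle u,u_k\rangle|\le q$, where now $q=|J_k|^{-1/2}\EE\int_{J_k}|u|\,dr$.

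For $\varepsilon>0$ let $\phi(y)=(|y|^2+\varepsilon^2)^{1/2}$, the length of $(y,\varepsilon)\in\RR^{n+1}$. Every unit vector $e\in\RR^{n+1}$ satisfies $\sum_{i=1}^2(1-\langle e,e_i\rangle^2)\ge1$. So It\^o's formula and \eqref{conv}, applied in $\RR^{n+1}$, give
\begin{align*}
\EE\phi(M(t_k))-\EE\phi(M(t_{k+1}))
&=\EE\int_{J_k}\!\int_{U_0}\big(\phi(M+\beta_0u)-\phi(M)-\langle\nabla\phi(M),\beta_0u\rangle\big)\,d\nu\,dr\\
&\ge\EE\int_{J_k}\frac{u^2}{2(\phi(M)+|J_k|^{1/2}|u|)}\,dr.
\end{align*}
Apply the Cauchy--Schwarz inequality and let $\varepsilon\to0$. We obtain
\[
|J_k|q^2\le2d_k\,\EE\int_{J_k}\big(|M|+|J_k|^{1/2}|u|\big)dr\le2d_k|J_k|(\mu+q).
\]
Since $d_k\le\mu$, this forces $q\le3\mu$. Hence $q^2\le8d_k\mu$, which proves \eqref{one}.
\end{proof}

\begin{proof}[The proof of Theorem \ref{T2}]
(i) Lemma \ref{K} gives (H1). For $u\in\cU_0$, the controls $u1_{(\varepsilon,T]}$ belong to $\cU_0$ and converge to $u$ as $\varepsilon\to0$. This gives (H2). Evaluations at rational times are continuous on $\cV$ and separate its elements, so $\cV$ is separable.

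(ii) Let $\cH$ be a Lipschitz--Hilbert space. Apply the Gram--Schmidt procedure to a dense sequence of curves vanishing near $0$. We get an orthonormal basis $(h_k)$ and times $T\ge t_1>t_2>\cdots$ tending to $0$, with $h_k=0$ on $[0,t_k]$. If $\dim\cH<\infty$, we put $h_k=0$ for the remaining $k$. With $(u_k)$ from Lemma \ref{Paley}, define
\begin{equation}\label{T}
\cT u=\sum_k\langle u,u_k\rangle h_k.
\end{equation}
This operator maps $\cU_0$ onto $\cH$. On $[0,t_l]$ the first $l$ terms vanish. Applying (H1) to the sum of the other terms, we find
\begin{equation}\label{tail}
|(\cT u)'(t)|^2\le K\sum_{k:\,t_k\le t}\langle u,u_k\rangle^2\quad\text{for a.e. }t.
\end{equation}
By \eqref{P}, condition \eqref{dom} holds with $\cU'=\cU_0$. The system given by Lemma \ref{ext} has $\cV=\varepsilon\cT\cU_0=\cH$.

(iii) Take $D_0=e_1$, $\beta_0=0$ and $u_k=u_k^W$. Let $\cU'$ be the closed span of the $u_k$, which \eqref{T} maps onto $\cH$. For $u=\sum c_ku_k$, formula \eqref{xi}, the martingale property and Khintchine's inequality give
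\[
\EE|M^u(t)|\ge\EE\Big|\sum_{t_k\le t}c_k\xi_k\Big|\ge c\Big(\sum_{t_k\le t}c_k^2\Big)^{1/2}.
\]
Together with \eqref{tail}, this is \eqref{dom} on $\cU'$. Lemma \ref{ext} gives a system with $\cV\supset\cH$.
\end{proof}

\subsection{Sobolev spaces}

\begin{proof}[The proof of Theorem \ref{T3}]
\emph{Excluded orders.} Since $\cV\subset H_0^1$, no order $s<1$ occurs. Suppose that $\cV\subset H_0^s$ with $s>1$. Then $u\mapsto\dot a$ is compact from $\cU_0$ to $L^2$. By Lemma \ref{K}, so is $u\mapsto\EE[\widetilde Bu]$. For $y\in\RR^n$ and the Rademacher functions $\varrho_j$, the controls $\varrho_j\widetilde B^\top y\in\cU_0$ tend weakly to $0$. Their images $\varrho_j\Sigma_By$ all have norm $\|\Sigma_By\|_2$. Hence $\Sigma_B=0$ a.e., and $\cV\subset\Lip$ by Lemma \ref{K}.

On the other hand, $H_0^{3/2}\not\subset\Lip$. Indeed, $f(r)=(T-r)^{-1/2}/\log\frac{2T}{T-r}$ is in $L^2$, while
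\[
I^{1/2}f(t)\ge c\int_0^t(T-r)^{-1/2}f(r)\,dr\to\infty\qquad\text{as }t\to T.
\]
This proves the last assertion of the theorem and excludes $1<s\le3/2$.

\emph{The order $s=1$.} Take $m=1$ and $B(t)=\phi(W(t)/\sqrt t)$, where $\phi:\RR\to\RR^n$ is bounded and has covariance $I$ under the standard normal law. Theorem \ref{T1}(ii) with $p=2$ gives $\cV=H_0^1$.

\emph{The orders $s>3/2$.} On each interval $(2^{-l}T,2^{1-l}T]$, $l\ge1$, take the normalized indicator and the Haar functions. Together they form an orthonormal basis $\mathcal B$ of $L^2(0,T;\RR)$ whose elements vanish near $0$. We claim that
\begin{equation}\label{haar}
\sup_{t\le T}\sum_{\chi\in\mathcal B}|I^\rho\chi(t)|<\infty\qquad\text{for }\rho>1/2.
\end{equation}
The operators $I^\rho$ form a semigroup of positive operators, each bounded on $L^\infty$. So we may assume $\rho<1$. Put $g(r)=(t-r)^{\rho-1}1_{\{r<t\}}$. The Haar functions whose support has length $2\ell$ contribute at most
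\[
K\ell^{-1/2}\int_\RR|g(r)-g(r+\ell)|\,dr\le K\ell^{\rho-1/2}
\]
to the sum. The indicator whose support has length $\ell$ also contributes at most $K\ell^{\rho-1/2}$. Summing over $\ell=2^{-l}T$ proves \eqref{haar}.

Let $(h_k)$ enumerate the curves $(I^s\chi)e_i$ with $\chi\in\mathcal B$ and $1\le i\le n$. They form an orthonormal basis of $H_0^s$, and $\sum_k|\dot h_k(t)|\le K$ by \eqref{haar}. Choose $t_k$ as before, take $D_0=e_1$, $\beta_0=0$, $u_k=u_k^W$, and define $\cT$ by \eqref{T}. For $u\in\cU_0$ and $t_k\le t$,
\[
|\langle u,u_k\rangle|=\Big|\EE\Big[\xi_k\int_0^tu\,dW\Big]\Big|\le\EE|M^u(t)|.
\]
Since $\dot h_k(t)=0$ for $t<t_k$, condition \eqref{dom} holds on all of $\cU_0$. Lemma \ref{ext} gives a system with $\cV=H_0^s$.
\end{proof}

\section{Coefficients driven by a L\'evy process}

Assume (A4). If $\sigma\ne0$, then $|\psi_k|\le Kk^2\le K\theta_k$. If $\nu$ is symmetric, then $\psi_k=\theta_k$. So in both cases
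\begin{equation}\label{sector}
|\psi_k|\le K\theta_k.
\end{equation}
We also have
\begin{equation}\label{carre}
\sigma^2k^2+\int|e^{ikz}-1|^2\nu(dz)=2\theta_k.
\end{equation}
Hence $|\Xi_k|^2\le K(1+\theta_k)$, and the series $S(\omega)$ converges. We allow complex controls in this section. The coefficients and $S$ are real, so the real statement follows by taking real parts.

For $\zeta\in\mathbb C$, let $E_\zeta f(t)=\int_0^te^{-\zeta(t-r)}f(r)\,dr$ on $L^2$.

\begin{lemma}\label{E}
If $|\zeta|\le K_0\re\zeta$ with $K_0\ge1$, then
\[
\|E_\zeta^*y\|_2^2\asymp\sum_j\frac{|y^{(j)}|^2}{\omega_j^2+(\re\zeta)^2},
\]
with constants depending only on $K_0$ and $T$.
\end{lemma}
\begin{proof}
The operator $E_\zeta$ is the inverse of $h\mapsto\dot h+\zeta h$ on $H_0^1$. Since $\re\langle\dot h,h\rangle=\frac12|h(T)|^2\ge0$, we have $(\re\zeta)\|h\|_2\le\|\dot h+\zeta h\|_2$. Therefore
\[
\|\dot h+\zeta h\|_2^2\asymp\|\dot h\|_2^2+(\re\zeta)^2\|h\|_2^2=\frac2T\sum_j\big(\omega_j^2+(\re\zeta)^2\big)|h^{(j)}|^2.
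\]
Now use $\|E_\zeta^*y\|_2=\sup_h|\langle y,h\rangle|/\|\dot h+\zeta h\|_2$.
\end{proof}

\begin{proof}[The proof of Theorem \ref{T4}]
\emph{Step 1: moment equations.} We pass to first moments conditioned on the factor, as is usual for Markov jump linear systems \cite{CFT}. For $u\in\cU_0$, put $X=X^{0,u}$, $a=\EE X$ and
\[
x_k(t)=\EE[e^{ik\eta(t)}X(t)],\qquad v_k(t)=\EE[e^{ik\eta(t)}u(t)].
\]
The variable $\eta(t)$ is uniform modulo $2\pi$, so the $e^{ik\eta(t)}$ are orthonormal. Thus $v=(v_k)$ belongs to $L^2(0,T;\ell^2)$ and $v_0=0$. Every such $v$ comes from a control in $\cU_0$, namely $u=\sum_kv_ke^{-ik\eta(t-)}$. With $\mathbf x=(x_k)$, the product rule gives
\begin{equation}\label{mom}
\dot x_k=-\psi_kx_k+\Xi_kv_k+(\cP\mathbf x)_k,\qquad x_k(0)=0,
\end{equation}
where
\[
(\cP\mathbf x)_k=\EE\Big[e^{ik\eta}\Big(AX+A_1a+i\sigma k(CX+C_1a)+\int(e^{ikz}-1)(\alpha X+\alpha_1a)\,\nu(dz)\Big)\Big].
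\]
In this expectation $a=x_0$, and $X$ may be replaced by $\EE[X\mid e^{i\eta}]=\sum_lx_le^{-il\eta}$. So $\cP$ is a linear map that does not depend on $t$. By \eqref{carre} and the inequalities of Cauchy--Schwarz and Bessel,
\begin{equation}\label{Pbound}
\sum_k(1+\theta_k)^{-1}|(\cP\mathbf x)_k|^2\le K\|\mathbf x\|_{\ell^2}^2.
\end{equation}
By \eqref{defect}, $w=\dot a-\mathbf Aa=\sum_{k\ne0}F_kx_k$. It takes values in the complexification of $V$, which we again call $V$. Since $w$ determines $a$, it remains to find all possible $w$.

\emph{Step 2: the term $\cP\mathbf x$ is of lower order.} Extend $u$ by zero and solve the state equation on $[0,\infty)$. Then $\EE|X(t)|^2$ grows at most exponentially, at a rate independent of $u$. Denote Laplace transforms by hats, and evaluate them at $\zeta$ with $\re\zeta=\mu\ge1$ large. By \eqref{sector}, $|\zeta+\psi_k|\ge c(|\zeta|+\theta_k)$. Hence
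\begin{equation}\label{res}
\frac{1+\theta_k}{|\zeta+\psi_k|^2}\le\frac K{|\zeta|}\min\Big\{1,\frac{1+\theta_k}\mu\Big\}.
\end{equation}
Equation \eqref{mom} reads $\hat x_k=(\zeta+\psi_k)^{-1}(\Xi_k\hat v_k+(\cP\hat{\mathbf x})_k)$. By \eqref{Pbound} and \eqref{res}, $\|\hat{\mathbf x}\|^2\le K|\zeta|^{-1}(\|\hat v\|^2+\|\hat{\mathbf x}\|^2)$. For large $\mu$ it follows that
\[
\|\hat{\mathbf x}\|^2\le K|\zeta|^{-1}\|\hat v\|^2.
\]
In particular $w=\cT v$ for a bounded linear operator $\cT$. Put $\cT^0v=\sum_{k\ne0}F_k\Xi_kE_{\psi_k}v_k$. The difference $r=\cT v-\cT^0v$ has transform $\hat r=\sum_{k\ne0}F_k(\zeta+\psi_k)^{-1}(\cP\hat{\mathbf x})_k$. Using \eqref{Pbound} and \eqref{res} again, we get
\[
|\zeta\hat r|\le\varepsilon(\mu)\|\hat v\|,\qquad\varepsilon(\mu)^2=K\sum_k|F_k|^2\min\Big\{1,\frac{1+\theta_k}\mu\Big\}.
\]
Since $\sum|F_k|^2<\infty$, we have $\varepsilon(\mu)\to0$ as $\mu\to\infty$.

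Let $\cT_\mu=e^{-\mu t}\cT e^{\mu t}$ and $\cT_\mu^0=e^{-\mu t}\cT^0e^{\mu t}$, as operators with values in $L^2(0,T;V)$. By Plancherel's theorem, $e^{-\mu t}r$, extended by zero to $t<0$, lies in $H^1(\RR)$. Its image under $\frac d{dt}+\mu$ has $L^2$ norm at most $\varepsilon(\mu)\|e^{-\mu t}v\|$. So $\cT_\mu-\cT_\mu^0$ equals $E_\mu$ composed with an operator of norm at most $\varepsilon(\mu)$, and
\begin{equation}\label{small}
\|(\cT_\mu-\cT_\mu^0)^*y\|\le\varepsilon(\mu)\|E_\mu^*y\|_2.
\end{equation}

\emph{Step 3: the range.} We have $\cT_\mu^0v=\sum_{k\ne0}F_k\Xi_kE_{\mu+\psi_k}v_k$. By Lemma \ref{E}, uniformly in $\mu\ge0$,
\begin{equation}\label{gram}
\|(\cT_\mu^0)^*y\|^2\asymp\sum_j\sum_{k\ne0}\frac{|\Xi_k^*F_k^*y^{(j)}|^2}{\omega_j^2+(\mu+\theta_k)^2}.
\end{equation}
For $\mu=0$ the right side is $\sum_j\langle S(\omega_j)y^{(j)},y^{(j)}\rangle$. By Theorem \ref{Douglas}, $\cT^0$ has the same range as the operator that multiplies $y^{(j)}$ by $S(\omega_j)^{1/2}$. This range is the set of $V$-valued $w$ satisfying \eqref{spec}.

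For $\mu\ge1$ the denominator in \eqref{gram} is at most $2(\omega_j^2+\mu^2)(1+\theta_k^2)$. By the rank condition, $S(1)$ is positive definite on $V$. Hence, for $V$-valued $y$,
\[
\|(\cT_\mu^0)^*y\|^2\ge c\sum_j\frac{\langle S(1)y^{(j)},y^{(j)}\rangle}{\omega_j^2+\mu^2}\ge c\|E_\mu^*y\|_2^2,
\]
with $c$ independent of $\mu$. By \eqref{small}, $\|\cT_\mu^*y\|\asymp\|(\cT_\mu^0)^*y\|$ once $\mu$ is large. Theorem \ref{Douglas} gives $\Ran\cT_\mu=\Ran\cT_\mu^0$. Multiplying by $e^{\mu t}$, we conclude that $\Ran\cT=\Ran\cT^0$.
\end{proof}

\begin{proof}[The proof of Corollary \ref{C1}]
Here $\mathbf A=0$. We have $|F_k|=2/(\pi|k|)$ for odd $k$ and $F_k=0$ for even $k$. If $L=W$, then $\theta_k=k^2/2$ and $\Xi_k=ik$, and we put $\vartheta=2$. In the jump case, for $k\ge1$, we have $\theta_k\asymp k^\vartheta$ and
\[
\Xi_k=2i\,k^{\vartheta-1}\int_0^kr^{-\vartheta}\sin r\,dr.
\]
The integral is positive and has a positive finite limit, because $r^{-\vartheta}$ decreases strictly to zero. So in all cases, as $\omega\to\infty$,
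\[
S(\omega)\asymp\sum_{k\ge1,\ k\text{ odd}}\frac{k^{2\vartheta-4}}{\omega^2+k^{2\vartheta}}\asymp
\begin{cases}\omega^{-3/\vartheta},&3/2<\vartheta\le2,\\ \omega^{-2},&0<\vartheta<3/2.\end{cases}
\]
To see this, split the sum at $k=\omega^{1/\vartheta}$. Now apply Theorem \ref{T4} and \eqref{sine}.
\end{proof}

\section{Multipliers and optimal cost}

Write $\mm=(a,b)$ and $\Lambda=(\lambda,\gamma)$. For the frozen equation,
\[
(\EE X,\EE u)=\cR u+\mathcal J\mm+\mm_x,
\]
where $\cR$ and $\mathcal J$ are bounded and linear, and $\mm_x$ is linear in $x$. As in \eqref{est}, $|\mathcal J\mm(t)|^2\le K\int_0^t|\mm|^2dr$. So $\cN=I-\mathcal J$ is invertible on $L^2$. By uniqueness of solutions, $u$ attains $\mm$ in \eqref{state} if and only if it does so in the frozen equation, that is,
\begin{equation}\label{con}
\cR u=\cN\mm-\mm_x.
\end{equation}
Up to terms free of $u$, the frozen cost $J_\mm(u)$ equals $\langle\cQ u,u\rangle+2\langle\cS\mm+q_x,u\rangle$. Here $\cQ$ and $\cS$ are bounded, $\cQ=\cQ^*\ge\delta I$, and $q_x\in\cU$. The minimizer of \eqref{lagr} is therefore determined by
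\begin{equation}\label{stat}
\cQ u+\cS\mm+q_x+\cR^*\Lambda=0.
\end{equation}
Thus $\cL=-\cR\cQ^{-1}\cR^*$, and $\Lambda$ is an ELM for $\mm$ exactly when some $u$ satisfies \eqref{con} and \eqref{stat}.

\begin{proof}[The proof of Theorem \ref{T5}]
(i) We have $J(u)=J_{\mm(u)}(u)$ with $\mm(u)=\cN^{-1}(\cR u+\mm_x)$. This is a continuous, uniformly convex quadratic functional, so it has a unique minimizer $u^*$. By the chain rule, $\nabla J(u^*)=0$ is \eqref{stat} with $\mm=\mm(u^*)$ and $\Lambda=\frac12(\cN^{-1})^*\nabla_\mm J_\mm(u^*)$.

(ii) The first component of $\cR u$ lies in $H_0^1$, so $\cL$ is not onto. The ELMs of a given pair, if there are any, form a coset of $\ker\cL=\ker\cR^*=(\Ran\cR)^\perp$. By \eqref{V} and \eqref{con} with $x=0$,
\[
\Ran\cR=\cN\big\{(\EE X^{0,b}+v,b):v\in\cV,\ b\in L^2\big\}.
\]
This is the image of $\cV\times L^2$ under an automorphism of $L^2\times L^2$. So $\Ran\cR$ is dense, or closed, exactly when $\cV$ is dense, or closed, in $L^2$.

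(iii) If $\dim\cV<\infty$, then $\Ran\cR$ is closed, and $\Ran\cR^*=(\ker\cR)^\perp$. For attainable $\mm$, let $u$ minimize $J_\mm$ subject to \eqref{con}. Then $\cQ u+\cS\mm+q_x$ is orthogonal to $\ker\cR$, so \eqref{stat} holds for some $\Lambda$.

Now let $\dim\cV=\infty$, and fix $x$ and $b$. Let $\mathcal C_j$ be the set of $v$ with $\|v\|_\cV\le j$ for which $(\EE X^{x,b}+v,b)$ has an ELM of norm at most $j$. Take $v,v'\in\mathcal C_j$, with corresponding controls $u,u'$. Subtract the two equations \eqref{stat} and pair the result with $u-u'$. By \eqref{con}, $\cR(u-u')=\cN(v-v',0)$. Hence
\[
\delta\|u-u'\|^2\le K\|v-v'\|_2\big(\|u-u'\|+j\big).
\]
The control $u-u'$ lies in $\cU_0$ and produces $v-v'$. Therefore
\[
\|v-v'\|_\cV^2\le K\big(\|v-v'\|_2^2+j\|v-v'\|_2\big).
\]
The set $\mathcal C_j$ is bounded in $H_0^1$, hence totally bounded in $L^2$. By the last inequality it is totally bounded in $\cV$, and so it is nowhere dense there. The set in the theorem is $\bigcup_j\mathcal C_j$.
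\end{proof}

\begin{proof}[The proof of Corollary \ref{C2}]
Note that $s\ge1$. Put $\tau=\kappa^{-1/(2s)}$, so that $\tau^{1-2s}=\kappa\tau=\kappa^{1-1/(2s)}$. The curve $a^0=\EE X^{x,0}$ is Lipschitz and starts at $x$.

For any control, write $b=\EE u$ and $\EE X=a^0+\EE X^{0,b}+v$, where $v\in\cV$ and $\|v\|_\cV\le\|u\|$. Since $\|\EE X^{0,b}\|_2\le K\|b\|_2$,
\[
J(u)\ge c\big(\|v\|_{H_0^s}^2+\kappa\|a^0+v\|_2^2\big).
\]
On $[0,\tau]$ we have $|v|\le K\tau^{s-1/2}\|v\|_{H_0^s}$. So for large $\kappa$, either $\|v\|_{H_0^s}^2\ge c\tau^{1-2s}$, or $|a^0+v|\ge|x|/2$ on $[0,\tau]$. Both cases give the lower bound.

For the upper bound, take $\phi\in C_c^\infty(0,1)$ with integral $1$. By the Paley--Wiener theorem, $\phi=I^{s-1}g$ for some $g\in L^2(0,\infty)$, where $I^0$ is the identity. Put $\phi_\tau=\tau^{-1}\phi(\cdot/\tau)$ and $g_\tau=\tau^{-s}g(\cdot/\tau)$. With $*$ denoting convolution on $[0,t]$, let
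\[
v=-\phi_\tau*a^0=-I^s(g_\tau x+g_\tau*\dot a^0).
\]
Then $\|v\|_{H_0^s}^2\le K\tau^{1-2s}$. Moreover $|a^0+v|\le K$ on $[0,\tau]$ and $|a^0+v|\le K\tau$ on $[\tau,T]$. The control $u\in\cU_0$ of least norm that produces $v$ therefore satisfies
\[
J(u)\le K(1+\|u\|^2)+\kappa\|a^0+v\|_2^2\le K\kappa^{1-1/(2s)}.\qedhere
\]
\end{proof}

\end{document}
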